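# Counting the fixed points of the Mallows-EDA

Claude

*Autonomous unpublished manuscript*

## Abstract

Unanue, Merino and Lozano modeled the Mallows-EDA as a dynamical system, with infinite population, Kendall tau distance, 2-tournament selection and exact maximum likelihood estimation. They found that it can converge to a non-degenerate distribution even when the fitness function is itself a Mallows model. This paper asks how many such distributions there are, for the same system and fitness. For a uniformly random central permutation of length $n$, the number of non-degenerate fixed points with that center is proved to be $c_*\ln n$ up to Gaussian fluctuations of order $\sqrt{\ln n}$, where $c_*\approx0.1767$ is explicit. Asymptotically, half of them are attractive. The center is kept whenever the spread parameter is at least $C_1/\sqrt n$, and almost every center is abandoned whenever it is at most $c_1/\sqrt n$. Consequently, from a random center and an initial spread $\theta_0$ with $\theta_0\sqrt n\to\infty$, with probability tending to one the algorithm never changes its center.

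**Keywords** Estimation of Distribution Algorithms · Mallows Model · Dynamical Systems · Fixed Points · Random Polynomials

## 1 Introduction

### 1.1 Context

An Estimation of Distribution Algorithm (EDA) repeatedly samples a probabilistic model, selects good solutions and fits the model to them. The Mallows-EDA [5] works on permutations, and its model has two parameters: a central permutation $\sigma_0$ and a spread parameter $\theta$. Unanue, Merino and Lozano [16] studied the deterministic system obtained when the population is infinite. Their richest scenario takes a Mallows model centered at $\sigma^*$ as the fitness, so that the task is to minimize the distance to $\sigma^*$. From the uniform distribution the system converges to the optimum. From other initial models it can converge to a Mallows distribution with a wrong center and a finite spread.

### 1.2 Motivation

In [16], such fixed points are described by an equation for the spread and a family of inequalities for the center (Eq. (23) and Inequality (27) of that paper). The authors note that the equation can have several roots, propose Sturm's theorem to count them in a given instance, and plot the case $n=5$. They give no general way to decide the inequalities.

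It therefore remains unclear whether these fixed points are an accident of small instances or the normal state of affairs. This leads to our question: *how many fixed points are centered at a typical permutation when $n$ is large?*

### 1.3 Contribution

All the results concern the system of [16] with a Mallows fitness function.

1. For a uniformly random center, the number of non-degenerate fixed points is $(c_*+o(1))\ln n$ in probability and satisfies a central limit theorem. Asymptotically, half of them are attractive (Theorem 3). Thus, although the fitness has a single local optimum, almost every permutation is the center of a growing number of attractors.
2. For almost every center, the inequalities change from false to true at spreads of order $n^{-1/2}$ (Theorem 1).
3. A degenerate distribution is attractive if its center has more ascents than descents relative to $\sigma^*$, and is not if it has fewer. For even $n$, exactly $n!/2$ of them are attractive (Theorem 2).
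4. From a random center with $\theta_0\sqrt n\to\infty$, with probability tending to one the center never moves (Corollary 1).

The main step reduces the fixed point equation, which is nonlinear in the distribution of the fitness, to the vanishing of one covariance. That covariance is typically too small for a central limit theorem to determine the direction of selection. We obtain the required precision from cumulant bounds for weighted inversion counts that are uniform in $\theta$.

### 1.4 Related work

The closest work is [16], whose model is used unchanged. Fixed points of binary EDAs and their stability were studied in [11, 17]. We are not aware of an earlier asymptotic count for a permutation-based EDA.

Our answer resembles Kac's law for the real roots of a random polynomial [12] and Maslova's central limit theorem [14]. Two ideas are borrowed from that area: passing to a stationary Gaussian process in logarithmic time [6], and comparing root counts by excluding nearly double roots [7]. Duong and Han [9] used random polynomials to count equilibria of evolutionary games with random payoffs. In our setting the fitness is fixed and the coefficients of the equation are strongly dependent.

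Limit theorems for Mallows permutations are known for pattern counts [8] and for the height function [4]. The bound in Appendix B has the form of those in Féray's weighted dependency graphs [10], but is proved directly.

Section 2 sets up the model. Section 3 studies the central permutation, Section 4 the degenerate fixed points and Section 5 the non-degenerate ones. Section 6 concludes, and the appendices contain the auxiliary estimates.

## 2 The Mallows-EDA as a dynamical system

### 2.1 Notation

For $\sigma\in\Sigma_n$, $\sigma(i)$ is the position of element $i$. The Kendall tau distance $d$ counts the pairs of elements that two permutations order differently. By relabeling the elements, we always take $\sigma_0$ to be the identity. For $i<j$, let $I_{ij}(\sigma)=\mathbf 1\{\sigma(i)>\sigma(j)\}$ and $\varepsilon_{ij}=\operatorname{sgn}(\sigma^*(j)-\sigma^*(i))$, and put

$$T=\sum_{i<j}I_{ij}=d(\cdot,\sigma_0),\qquad F=\sum_{i<j}\varepsilon_{ij}I_{ij}=d(\cdot,\sigma^*)-d(\sigma_0,\sigma^*).$$

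Selection prefers smaller values of $F$. Choosing the center uniformly at random amounts to setting $\varepsilon_{ij}=\operatorname{sgn}(U_j-U_i)$, with $U_1,\dots,U_n$ independent and uniform on $[0,1]$. The symbols $\mathbb P,\mathbb E$ refer to this choice, and "w.h.p." means with $\mathbb P$-probability tending to one. The symbols $P,E$ refer to sampling the Mallows model. Positive constants $c,C$ may change from line to line.

### 2.2 Mallows model

Let $\theta>0$, $q=e^{-\theta}$ and $\lambda=1-q$. The model $\mathrm{MM}(\sigma_0,\theta)$ has probabilities $p(\sigma)\propto q^{T(\sigma)}$. A Mallows ordering of any finite set of integers is defined in the same way. We use three standard properties (see [2, 13]).

- **(M1)** The $j$-th smallest element comes first with probability proportional to $q^{j-1}$. Given the first element, the others follow in a Mallows ordering.
- **(M2)** The relative order of a set of consecutive elements is a Mallows ordering.
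- **(M3)** Split the positions into intervals. Given the set of elements in each interval, the orders inside the intervals are independent Mallows orderings.

By (M2), $P(I_{i,i+k}=1)$ is a second difference of the mean number of inversions with respect to the number of elements. It equals

$$\mu_k=\frac{k}{e^{k\theta}-1}-\frac{k+1}{e^{(k+1)\theta}-1}=-\int_k^{k+1}\beta'(\theta x)\,dx,\qquad \beta(x)=\frac{x}{e^x-1}.\tag{1}$$

Here $\beta'(0)=-1/2$, and $\beta''$ is positive and bounded. Hence

$$\sum_{k\ge1}\mu_k=\frac q\lambda,\qquad 0<\tfrac12-\mu_k\le Ck\theta,\qquad 0<\mu_k-\mu_{k+1}\le C\theta,\tag{2}$$

and $\mu_k-\mu_{k+1}\ge c\theta$ when $k\theta\le1$.

### 2.3 Mathematical modeling

A 2-tournament produces the distribution

$$p^S(\sigma)=p(\sigma)\,h(F(\sigma)),\qquad h(a)=2P(F>a)+P(F=a).$$

The new center $\hat\sigma_0$ minimizes $E^S d(\cdot,\hat\sigma_0)$. Our results hold for any rule for breaking ties. The new spread makes the mean distance to the center equal to this minimum. So, when the center is kept, the new spread $M(\theta)$ solves $E_{M(\theta)}T=E^S_\theta T$, where $E_\theta T$ is strictly decreasing in $\theta$.

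Degenerate distributions $1_{\sigma_0}$ correspond to $\theta=\infty$ and are fixed points. As in [16], a fixed point is *attractive* if every model with the same center and a sufficiently close spread converges to it.

For independent samples $X,X'$, define

$$\Phi(\theta)=E\big[\operatorname{sgn}(F(X)-F(X'))\,(T(X)-T(X'))\big].$$

The equation $\Phi(\theta)=0$ is equivalent to Eq. (23) of [16].

**Lemma 1** *The map $M$ is continuous and non-decreasing, and $M(\theta)-\theta$ has the sign of $\Phi(\theta)$.*

**Proof** Let $Y_1=T(X)+T(X')$, and let $Y_2$ be the variable in the definition of $\Phi$. Then $E^ST=\frac12E(Y_1-Y_2)=ET-\Phi/2$, which gives the sign. Moreover,
$$\partial_\theta E^ST=-\tfrac12\big(\operatorname{Var}Y_1-\operatorname{Cov}(Y_1,Y_2)\big)\le0,$$
because $\operatorname{Var}Y_2\le2\operatorname{Var}T=\operatorname{Var}Y_1$. □

In particular, the spread evolves monotonically as long as the center is kept.

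Let $\chi(t)=Ee^{itF}$. For every integer $a$ we have $\operatorname{sgn}a=\frac1\pi\int_0^\pi\sin(at)\cot(t/2)\,dt$. Since $\partial_\theta\chi=-E[(T-ET)e^{itF}]$, it follows that

$$\Phi(\theta)=-\frac2\pi\int_0^\pi\cot(t/2)\,\operatorname{Im}(\bar\chi\,\partial_\theta\chi)\,dt.\tag{3}$$

## 3 Behavior of the central permutation

This section shows that the center stops moving at spreads of order $n^{-1/2}$. The proof uses the following estimates, which are proved in Appendix A.

**Lemma 2** *For every $n\ge2$ and every $\sigma^*$, $\operatorname{Var}F\le Cn\min(n,1/\lambda)^2$. If $\theta\ge1/n$ and $|t|\le\pi$, then*

$$|\chi(t)|\le\exp\big(-cnq\min(t^2/\lambda^2,|t|^{2/3})\big),\qquad \max_aP(F=a)\le\frac{C\lambda}{\sqrt{nq}}.$$

**Theorem 1** *There are absolute constants $0<c_1\le1\le C_1$ with the following properties.*

*(i) For every $\sigma_0$ and every $\theta\ge C_1/\sqrt n$, the unique estimated center is $\sigma_0$.*

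*(ii) For a uniformly random $\sigma_0$, w.h.p. there is no $\theta\in(0,c_1/\sqrt n]$ for which $\sigma_0$ is an estimated center.*

**Proof** Fix $i<j$. For $\sigma$ with $I_{ij}(\sigma)=0$, let $\bar\sigma$ be obtained by exchanging the elements $i$ and $j$, so that $p(\bar\sigma)\le qp(\sigma)$. Summing over such $\sigma$, we get $P^S(I_{ij}=0)-P^S(I_{ij}=1)=S_1-S_2$, where

$$S_1=\sum(p(\sigma)-p(\bar\sigma))\,h(F(\sigma)),\qquad S_2=\sum p(\bar\sigma)\,[h(F(\bar\sigma))-h(F(\sigma))].$$

(i) If both competitors satisfy $I_{ij}=0$, so does the winner. Thus $S_1\ge\lambda P^S(I_{ij}=0)\ge\lambda/4$.

On the integers, $h$ is Lipschitz with constant $2\max_aP(F=a)$. Also, $|F(\bar\sigma)-F(\sigma)|\le2(\bar\sigma(i)-\bar\sigma(j))$. Finally, $X(i)-X(j)\le\sum_{k>i}I_{ik}+\sum_{k<j}I_{kj}$, and the right-hand side has mean at most $2q/\lambda$. Lemma 2 now gives $S_2\le C\sqrt{q/n}$.

Since $\lambda/\sqrt q\ge\theta$, we have $S_1>S_2$ when $\theta\ge C_1/\sqrt n$. Then $\sigma_0$ agrees with a strict majority on every pair, so it is the unique minimizer.

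(ii) W.h.p. there is $i\le n/4$ with $U_i>3/4$ and $U_{i+1}<1/4$. By Hoeffding's inequality, w.h.p. at least a quarter of the indices $k$ in every interval of length at least $n^{1/3}$ satisfy $U_k\in(1/4,3/4)$. Assume both events. Take $j=i+1$, $\theta\le1/\sqrt n$ and $b=\lfloor\min(1/\theta,n/2)\rfloor$. Now $p(\bar\sigma)=qp(\sigma)$, so $S_1\le\theta$.

Let $Y(\sigma)$ count the $k\in\{i+2,\dots,i+1+b\}$ with $U_k\in(1/4,3/4)$ and $\sigma(i)<\sigma(k)<\sigma(i+1)$. The exchange lowers $F$ by 1 through the pair $(i,i+1)$ and by 2 through each such $k$. No other element raises it. So $F(\bar\sigma)\le F(\sigma)-1-2Y(\sigma)$, and every term of $S_2$ is non-negative. For $k$ in the above range,

$$\lambda P\big(X(i)<X(k)<X(i+1)\big)=\mu_{k-i-1}-\mu_{k-i}\ge c\theta .$$

Hence $EY\ge cb$. As $Y\le b$, the event $\mathcal A=\{Y\ge c'b\}$ has probability at least $c'$, for some constant $c'>0$.

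By Lemma 2 and Chebyshev's inequality, $P(\mathcal A,\ |F-EF|\le C\sqrt n\,b)\ge c'/2$. Cut this range of $F$ into $O(\sqrt n)$ intervals of length $c'b$. By the Cauchy–Schwarz inequality, with probability at least $c/\sqrt n$ both $X$ and $X'$ lie in $\mathcal A$ and have $F$ in the same interval. Since $h(a')-h(a)\ge P(a'\le F\le a)$ for $a'<a$, symmetry gives

$$S_2\ge q\,P\big(X\in\mathcal A,\ 0\le F(X)-F(X')\le c'b\big)\ge c/\sqrt n .$$

If $c_1$ is small, then $S_2>S_1$. Exchanging $i$ and $i+1$ in $\sigma_0$ then strictly lowers the mean distance under $P^S$. □

## 4 Behavior near the degenerate distributions

For large spreads, the direction of the dynamics is governed by $D_n=\sum_{i<n}\varepsilon_{i,i+1}$. This is the number of ascents minus the number of descents of $\sigma^*\sigma_0^{-1}$.

**Theorem 2** *(i) The fixed point $1_{\sigma_0}$ is attractive if $D_n>0$, and is not attractive if $D_n<0$. For even $n$, exactly $n!/2$ degenerate distributions are attractive.*

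*(ii) For a uniformly random center and $q_0\le1/80$,*
$$\limsup_{n\to\infty}\mathbb P(\Phi\text{ has a root with }0<q\le q_0)\le C\sqrt{q_0}.$$

**Proof** Give the inversion $(i,k)$ weight $x$ if $\varepsilon_{ik}=1$ and weight $y$ otherwise. Let $Q_j(x,y)$ be the sum, over the orderings of $\{1,\dots,j\}$, of the product of the weights of their inversions. Then $\chi(t)=Q_n(qe^{it},qe^{-it})/Q_n(q,q)$.

Removing the last indecomposable block gives $Q_j=Q_{j-1}+\sum_{k\ge2}w_{jk}Q_{j-k}$, where $w_{jk}$ sums over the indecomposable orderings of $\{j-k+1,\dots,j\}$. Such an ordering has $m\ge k-1$ inversions, and at most $\binom{m+k-1}{m}\le4^m$ of them have exactly $m$. The ratios $R_j=Q_j/Q_{j-1}$ satisfy

$$R_j=1+\sum_{k\ge2}\frac{w_{jk}}{R_{j-1}\cdots R_{j-k+1}}.$$

For complex $|x|,|y|\le1/40$, induction gives $|R_j-1|\le2\sum_{m\ge1}(8/40)^m=1/2$. So the Taylor coefficients of degree $m$ of $\log R_j$ are at most $40^m$ in modulus. By the same recursion, they depend only on $U_{j-m},\dots,U_j$.

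Write $\log Q_n=\sum c_{ab}x^ay^b$ and $\delta_{ab}=c_{ab}-c_{ba}$. Then $\delta_{10}=D_n$, and (3) becomes

$$\Phi=\frac2\pi\int_0^\pi\cot(t/2)\,|\chi|^2\sum_{a>b}(a+b)\,\delta_{ab}\,q^{a+b}\sin((a-b)t)\,dt.$$

Since $|\sin lt|\le l\sin t$, the function $\Phi$ has the sign of $D_n$ for all $q\le q_0$ whenever

$$|D_n|>\Xi(q_0):=\sum_{a>b,\ a+b\ge2}(a+b)^2|\delta_{ab}|\,q_0^{a+b-1}.$$

For fixed $n$, $\Xi(q_0)\to0$ as $q_0\to0$. Together with Lemma 1 and Theorem 1(i), this proves the criterion in (i). For even $n$, $D_n$ is odd and changes sign when the center is reversed, which gives the count.

The reflection $U_i\mapsto1-U_i$ exchanges $x$ and $y$. Hence, for $a+b=m$, $\delta_{ab}$ is a sum of $n$ centered $m$-dependent variables bounded by $2\cdot40^m$. Therefore $\mathbb E|\delta_{ab}|\le2\cdot40^m\sqrt{(2m+1)n}$ and $\mathbb E\,\Xi(q_0)\le Cq_0\sqrt n$. Markov's inequality gives $\mathbb P(\Xi(q_0)\ge\sqrt{q_0n})\le C\sqrt{q_0}$. The classical central limit theorem for descents, $D_n/\sqrt n\Rightarrow\mathcal N(0,1/3)$, gives $\limsup\mathbb P(|D_n|\le\sqrt{q_0n})\le C\sqrt{q_0}$. This proves (ii). □

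## 5 Number of non-degenerate fixed points

Define

$$v(x)=\frac{x^2e^x}{(e^x-1)^2},\qquad\psi=-v',\qquad c_*=\frac1{2\pi}\left(\frac{\int_0^\infty x^2\psi'(x)^2dx}{\int_0^\infty\psi(x)^2dx}-\frac14\right)^{1/2}.$$

Appendix C evaluates this constant in closed form: $c_*\approx0.1767$. The main result of the paper is the following.

**Theorem 3** *Let $\sigma_0$ be uniformly random. Let $N_n$ be the number of $\theta\in(0,\infty)$ for which $\mathrm{MM}(\sigma_0,\theta)$ is a fixed point, and let $N_n^+$ be the number of those that are attractive. There is $\varsigma>0$ such that*

$$\frac{N_n-c_*\ln n}{\sqrt{\ln n}}\Rightarrow\mathcal N(0,\varsigma^2).$$

*Moreover, $N_n^+-N_n/2$ is bounded in probability.*

The proof has three steps.

- (i) In Sect. 5.1, $\Phi$ is replaced by a function that is linear in the signs $\varepsilon_{ij}$.
- (ii) In Sect. 5.2, that function is approximated by a Gaussian process.
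- (iii) In Sect. 5.3, their zeros are compared.

### 5.1 Reduction of the fixed point equation

Differentiating (1) gives

$$K(\theta):=\operatorname{Cov}(F,T)=\theta^{-2}\sum_{i<j}\varepsilon_{ij}\big[v((j-i)\theta)-v((j-i+1)\theta)\big].\tag{4}$$

Let $\kappa_r$ be the $r$-th cumulant of $F$. Appendix B proves that, for fixed $r\ge1$, $a\ge0$ and $R\ge2$, uniformly in $n$, $\theta$ and $\sigma^*$,

$$|\partial_\theta^a\kappa_r|\le C_{r,a}\,n\lambda^{-r-a},\tag{5}$$

$$\Big|\chi(t)-\exp\sum_{r=1}^R\frac{(it)^r\kappa_r}{r!}\Big|\le C_R\,n\,(|t|/\lambda)^{R+1}\qquad\text{for }|t|\le\lambda n^{-1/4}.\tag{6}$$

**Lemma 3** *Let $B(\theta)=\frac2\pi\int_0^\pi t\cot(t/2)|\chi|^2dt>0$ and $\mathcal E=\Phi/B-K$. Fix $\Theta>0$. For large $n$, every $\sigma^*$ and $n^{-3/4}\le\theta\le\Theta$,*

$$|\mathcal E(\theta)|+\theta|\mathcal E'(\theta)|\le C_\Theta\,\theta^{-2}\ln^6n .$$

**Proof** Let $\chi_0=\chi e^{-it\kappa_1}$. Since $\partial_\theta\kappa_1=-K$, Eq. (3) gives

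$$B\mathcal E=-\frac2\pi\int_0^\pi\cot(t/2)\operatorname{Im}(\bar\chi_0\,\partial_\theta\chi_0)\,dt.\tag{7}$$

Work on an interval $[\theta_1,2\theta_1]$ with $n^{-3/4}\le\theta_1\le\Theta$. There $\lambda\asymp\theta$, and $q$ is bounded below. Put $t_1=\theta_1\ln n/\sqrt n$. Define $\tilde\chi=\exp\sum_{r=2}^R(it)^r\kappa_r/r!$ for $t\le t_1$, and $\tilde\chi=0$ for $t>t_1$.

Given any $m$, a sufficiently large fixed $R$ ensures $|\chi_0-\tilde\chi|\le Ct^3n^{-m}$ on $(0,\pi]$. For $t\le t_1$ this follows from (6). For $t>t_1$, Lemma 2 gives $|\chi_0|\le e^{-c\ln^2n}$, because $nt_1^{2/3}\ge n^{1/6}$.

The first three $\theta$-derivatives of $\chi_0$ and $\tilde\chi$ are $O(n^{12})$. On an interval of length $\theta_1$, the Landau–Kolmogorov inequality reads

$$\|f^{(a)}\|_\infty\le C\big(\theta_1^{-a}\|f\|_\infty+\|f\|_\infty^{1-a/3}\|f'''\|_\infty^{a/3}\big),\qquad a=1,2.$$

So, for $m$ large, $\chi_0-\tilde\chi$ and its first two $\theta$-derivatives are $O(tn^{-30})$. Replacing $\chi_0$ by $\tilde\chi$ therefore changes $B$, $B\mathcal E$ and their first derivatives by $O(n^{-10})$.

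For $t\le t_1$, only the odd cumulants of order at least 3 contribute to $\arg\tilde\chi$. By (5),

$$|\tilde\chi|\le C,\qquad\big|\partial_\theta|\tilde\chi|^2\big|\le C\theta^{-1}\ln^2n,\qquad|\partial_\theta^a\arg\tilde\chi|\le Cnt^3\theta^{-3-a}\quad(a=1,2).$$

Now $\operatorname{Im}(\bar{\tilde\chi}\partial_\theta\tilde\chi)=|\tilde\chi|^2\partial_\theta\arg\tilde\chi$. Integrating over $[0,t_1]$ yields

$$|B\mathcal E|\le\frac{C\ln^3n}{\theta\sqrt n},\qquad|(B\mathcal E)'|\le\frac{C\ln^5n}{\theta^2\sqrt n},\qquad|B'|\le\frac{C\ln^3n}{\sqrt n}.$$

Finally, $|\chi|^2\ge1-t^2\kappa_2$ gives $B\ge c\theta/\sqrt n$. The claim follows from the quotient rule. □

### 5.2 Gaussian approximation

From now on $\theta=e^{-s}$. For a function $f$ of $s$, primes denote derivatives in $s$, and $\langle f\rangle=|f|+|f'|$. Fix $A\ge1$, and let $L=\frac12\ln n$ and $J_n=[-A,L+A]$. Constants may depend on $A$ unless they are called absolute. Put

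$$\Psi_n(s)=\sqrt{3/n}\;\theta^{3/2}\,\Phi/B,\qquad Z_n(s)=\sqrt{3/n}\;\theta^{3/2}K .$$

By Lemma 3,

$$\sup_{J_n}\langle\Psi_n-Z_n\rangle\le Cn^{-1/4}\ln^6n.\tag{8}$$

We use Hoeffding's decomposition $\varepsilon_{ij}=u_j-u_i+r_{ij}$, with $u_i=2U_i-1$. The variable $r_{ij}$ has mean zero given either $U_i$ or $U_j$. Hence all the $u_i$ and $r_{ij}$ are orthogonal, and each has variance $1/3$. Let $f_s(x)=\theta^{1/2}\psi(\theta x)$. By (4),

$$Z_n=\sqrt{3/n}\,\Big(\sum_{i<j}\gamma_{j-i}\,r_{ij}+\sum_i\ell_iu_i\Big),\tag{9}$$

where

$$\gamma_k(s)=\int_k^{k+1}f_s(x)\,dx,\qquad\ell_i(s)=\theta^{-1/2}\big[v((n+1-i)\theta)-v(i\theta)\big].$$

For $0\le a\le3$, with an absolute constant,

$$|\gamma_k^{(a)}|\le C\theta^{1/2}e^{-k\theta/2},\qquad|\ell_i^{(a)}|\le C\theta^{-1/2}\big(e^{-i\theta/2}+e^{-(n+1-i)\theta/2}\big).\tag{10}$$

Let $W$ be a Brownian motion and $\xi_k=W(k+1)-W(k)$. Let the $\zeta_i$ be standard normal variables, independent of each other and of $W$. Define

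$$\Gamma_n=\sum_{k=1}^{n-1}\sqrt{1-k/n}\;\gamma_k\xi_k+\frac1{\sqrt n}\sum_i\ell_i\zeta_i,\qquad Z(s)=\int_0^\infty f_s\,dW.$$

The process $\Gamma_n$ has the same covariance as $Z_n$. The process $Z$ is smooth and stationary. By (10), the derivatives of order at most 3 of $Z_n$ and $\Gamma_n$ have bounded variance on $J_n$. Suprema over a unit interval $I$ will be bounded through $\sup_If^2\le2\int_I(f^2+f'^2)$.

**Lemma 4** *Let $Y$ be $Z$ or $\Gamma_n$, with $n$ large. On each unit interval $I\subset J_n$, the expected number of zeros of $Y$ is at most $C$, and*
$$\mathbb P(\min_I\langle Y\rangle\le\eta)\le C\eta^{2/3}\qquad(\eta>0).$$
*For $Z$, the constant is absolute.*

**Proof** We first show that the covariance matrix of $(Y(s),Y'(s))$ is uniformly positive definite. For $Z$, this holds because $\psi$ and $x\psi'$ are linearly independent. For $\Gamma_n$ and $a^2+b^2=1$, (10) gives

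$$\operatorname{Var}(a\Gamma_n+b\Gamma_n')\ge\tfrac12\sum_{k\ge1}(a\gamma_k+b\gamma_k')^2-o(1)$$

uniformly on $J_n$. This quadratic form is continuous in $s$. It is positive definite, since $\gamma_k'/\gamma_k\sim k\theta$ as $k\to\infty$. As $s\to\infty$ it converges to the form of $Z$. The claim follows.

Rice's formula now bounds the expected number of zeros, and $(Y(s),Y'(s))$ has a bounded density. Let $\eta\le1$. Outside an event of probability $C\eta^{2/3}$, we have $\sup_I\langle Y'\rangle\le\eta^{-1/3}$. In that case, $\min_I\langle Y\rangle\le\eta$ forces $\langle Y\rangle\le2\eta$ at some point of a grid of mesh $\eta^{4/3}$. This has probability at most $C\eta^{-4/3}\eta^2$. □

**Lemma 5** *The center can be coupled with $(W,\zeta)$ so that w.h.p. $\langle\Psi_n-\Gamma_n\rangle<\langle\Gamma_n\rangle$ on all of $J_n$.*

**Proof** We use Yurinskii's coupling [15, Chapter 10, Theorem 10]. Let $S$ be a sum of independent centered vectors $Y_i\in\mathbb R^N$, let $\delta>0$, and put $\tau=N\delta^{-3}\sum\mathbb E|Y_i|^3$. Then $S$ can be coupled with a centered Gaussian vector $S'$ of the same covariance so that
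$$\mathbb P(|S-S'|>3\delta)\le C\tau(1+|\ln\tau|/N).$$

Consider the vector of the values of $Z_n$ and $Z_n'$ on a grid of mesh $\ln^{-5}n$ in $J_n$. Its dimension is $N=O(\ln^6n)$. Split $\{1,\dots,n\}$ into intervals with lengths between $b$ and $2b$, where $b=\lceil n^{3/4}\rceil$. From (9), discard:

- the $r_{ij}$ that join different intervals;
- the $r_{ij}$ inside the first or the last interval;
- the $u_i$ outside these two intervals.

By (10), the discarded part of each coordinate has variance at most
$$C\big(1/(b\theta)+b/n+e^{-b\theta}\big)=O(n^{-1/4}).$$

What remains is a sum of independent vectors, one for each inner interval and one for each remaining $u_i$. Applying Burkholder's inequality in $j$, and then in $i$ conditionally on $U_j$, gives $\|\sum a_{ij}r_{ij}\|_4^2\le C\sum a_{ij}^2$. So the third moments add up to at most

$$CN^{3/2}\big((b/n)^{1/2}+\theta_{\min}^{-5/2}n^{-3/2}\big)\le CN^{3/2}n^{-1/8},$$

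where $\theta_{\min}=e^{-A}/\sqrt n$. With $\delta=n^{-1/30}$, we get $\tau\to0$.

The discarded part is orthogonal to the rest. Adding to $S'$ an independent Gaussian vector with the covariance of that part therefore gives the law of the grid values of $\Gamma_n$ and $\Gamma_n'$. Sample $(W,\zeta)$ conditionally on these values. Then w.h.p. $\langle Z_n-\Gamma_n\rangle\le Cn^{-1/30}$ on the grid.

The supremum of $\langle Z_n'\rangle+\langle\Gamma_n'\rangle$ on $J_n$ has second moment $O(\ln n)$, so w.h.p. it is at most $\ln n$. With (8), this gives $\langle\Psi_n-\Gamma_n\rangle\le2\ln^{-4}n$ on $J_n$. On the other hand, Lemma 4 shows that $\min_{J_n}\langle\Gamma_n\rangle>\ln^{-3}n$ with probability $1-O(1/\ln n)$. □

**Lemma 6** *With probability at least $1-Ce^{-A/3}$, where $C$ is absolute, $\langle\Gamma_n-Z\rangle<\langle Z\rangle$ on $[A,L-A]$.*

**Proof** Let $0\le s\le L$. By Poincaré's inequality on each $[k,k+1]$, and since $f_s(0)=0$, the variable $Z-\sum_{k\ge1}\gamma_k\xi_k$ has variance $O(\theta^2)$. By (10), $\Gamma_n-\sum_{k\ge1}\gamma_k\xi_k$ has variance $O(1/(n\theta^2))$. The same bounds hold for the first two derivatives.

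Hence, on $[k,k+1]\cap[0,L]$, the supremum of $\langle\Gamma_n-Z\rangle$ has $L^2$ norm at most $C\eta_k$, where $\eta_k=e^{-k}+e^{k-L}$. Compare both sides of the desired inequality with $\eta_k^{1/2}$. By Chebyshev's inequality and Lemma 4, it fails on this interval with probability at most $C\eta_k^{1/3}$. It remains to sum over the intervals that meet $[A,L-A]$. □

### 5.3 The fixed points and their attraction

Write $\#_f(I)$ for the number of zeros of $f$ in $I$.

**Lemma 7** *Let $f,g$ be $C^1$ functions with $\langle g-f\rangle<\langle f\rangle$ on a compact interval $I$. Then their zeros in $I$ are simple, and $|\#_f(I)-\#_g(I)|\le2$.*

**Proof** No function $f+\tau(g-f)$ with $\tau\in[0,1]$ has a multiple zero. By the implicit function theorem, the number of zeros changes with $\tau$ only when a zero crosses an endpoint. The value at an endpoint is affine in $\tau$, so each endpoint changes the count by at most one. □

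**Proof of Theorem 3** The covariance of $Z$ is the even function $e^{-s/2}\int_0^\infty\psi(x)\psi(e^{-s}x)\,dx$. It decays exponentially together with all its derivatives. Also,

$$\operatorname{Var}Z=\int\psi^2,\qquad\operatorname{Var}Z'=\int(x\psi'+\psi/2)^2=\int x^2\psi'^2-\frac14\int\psi^2 .$$

By Rice's formula, $\mathbb E\#_Z([0,L])=2c_*L=c_*\ln n$.

For a smooth centered stationary Gaussian process whose covariance is a Schwartz function, the centered number of zeros in $[0,L]$, divided by $\sqrt L$, converges to a normal law with positive variance [1, Proposition 1.11 and Theorem 1.21]. So it suffices to compare $N_n$ with $\#_Z([0,L])$.

Take $A\ge2$ with $e^A>\max(C_1,1/c_1)$. Apply Theorem 1, Theorem 2(ii) with $q_0=\exp(-e^A)$, and Lemmas 5 and 6. Outside an event of probability $Ce^{-A/3}+o(1)$, with $C$ absolute, the following hold:

- every non-degenerate fixed point corresponds to a zero of $\Psi_n$ in $J_n$;
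- every zero of $\Psi_n$ in $[A,L-A]$ gives a fixed point;
- the inequalities of Lemmas 5 and 6 are valid.

Two applications of Lemma 7 then give

$$|\#_{\Psi_n}(I)-\#_Z(I)|\le4\quad\text{for every compact interval }I\subset[A,L-A].\tag{11}$$

Let $J'=[-A,A]\cup[L-A,L+A]$. Lemma 7 also gives $\#_{\Psi_n}(J')\le\#_{\Gamma_n}(J')+4$. Therefore

$$|N_n-\#_Z([0,L])|\le8+\#_{\Gamma_n}(J')+\#_Z(J').$$

By Lemma 4, the right-hand side has bounded mean for fixed $A$. Divide by $\sqrt{\ln n}$, let $n\to\infty$, and then let $A\to\infty$. This proves the central limit theorem.

The zeros of $\Psi_n$ in $[A,L-A]$ are simple, so $\Phi$ changes sign at each of them. The center is kept near these spreads and at all larger ones. By Lemma 1, such a fixed point is attractive exactly when $\Phi$ passes from positive to negative as $\theta$ increases. The two kinds alternate, so $|N_n^+-N_n/2|\le3+\#_{\Gamma_n}(J')$ on the same event. This proves the last assertion. □

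### 5.4 Convergence behavior of the algorithm

Since $M$ is monotone, the spread cannot cross a fixed point. This prevents it from reaching the range in which the center can move.

**Corollary 1** *Start from $\mathrm{MM}(\sigma_0,\theta_0)$, where $\sigma_0$ is uniformly random and $\theta_0=\theta_0(n)$ is deterministic with $\theta_0\sqrt n\to\infty$.*

*(i) W.h.p. every iterate has center $\sigma_0$ and gives the optimum probability at most $\exp(-n^{3/2}/5)$, and the spreads converge monotonically to some $\theta_\infty\le\infty$.*

*(ii) If also $\theta_0\to0$, then w.h.p. the limit is non-degenerate, and $\ln(\theta_\infty/\theta_0)$ is bounded in probability.*

**Proof** The probability that $Z$ has at least five zeros in a given interval of length $m$ tends to one as $m\to\infty$. Fix $A$ and $m$. For large $n$, $s_0=-\ln\theta_0$ is smaller than $L-A-m$.

Apply (11) to $[L-A-m,L-A]$. With probability arbitrarily close to one, there is a fixed point with spread $\bar\theta\in[C_1/\sqrt n,\theta_0]$. By Lemma 1 and Theorem 1(i), the orbit stays in $[\bar\theta,\infty)$, keeps its center and is monotone. Along the orbit, $p(\sigma^*)\le e^{-\bar\theta d(\sigma_0,\sigma^*)}$, and w.h.p. $d(\sigma_0,\sigma^*)\ge n^2/5$. This proves (i).

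If $\theta_0\to0$, apply (11) to $[s_0-m,s_0]$ and $[s_0,s_0+m]$. The orbit is then confined between two fixed points with spreads in $[e^{-m}\theta_0,e^m\theta_0]$. □

**Table 1** Behavior of the system, w.h.p., for a Mallows fitness and a uniformly random center

| Result | Initial spread | Performance |
|---|---|---|
| Theorem 1(ii) | $0<\theta_0\le c_1/\sqrt n$ | The first iteration changes the center. |
| Theorem 1(i) | $\theta_0\ge C_1/\sqrt n$ | The first iteration keeps the center. |
| Corollary 1(i) | $\theta_0\sqrt n\to\infty$ | The center never changes. |
| Corollary 1(ii) | $\theta_0\sqrt n\to\infty$ and $\theta_0\to0$ | The limit is a non-degenerate fixed point. |

## 6 Conclusions and future work

The non-degenerate fixed points discovered in [16] are typical for large $n$. At a random center, the direction in which selection pushes the spread behaves like the sign of a stationary Gaussian process in $\ln\theta$. The center is stable down to $\theta\asymp n^{-1/2}$, which leaves an interval of length about $\frac12\ln n$ in which the zeros of that process give fixed points. Convergence to the optimum from the uniform distribution is therefore fragile: it is lost w.h.p. under an initial bias $\theta_0\gg n^{-1/2}$ toward a random permutation.

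The count is asymptotic and $c_*$ is small, so the theorem does not predict many fixed points per center at practical sizes. Three questions remain open. The first is whether the two thresholds of Theorem 1 coincide asymptotically. The second is how many fixed points the worst center has. The third is how long a finite population stays near an attractor.

## Appendix A

In this appendix and the next, $w_{ij}$ are real weights with $|w_{ij}|\le1$. For $S\subset\{1,\dots,n\}$, let $F_S=\sum_{i<j\in S}w_{ij}I_{ij}$ under a Mallows ordering of $S$, and let $\kappa_r(S)$ be its cumulants. If $j$ comes first, then

$$F_S=w_S(j)+F_{S\setminus j},\qquad w_S(j)=\sum_{i\in S,\ i<j}w_{ij}.\tag{A.1}$$

**Proof of Lemma 2** Take $w=\varepsilon$ and reveal the elements from the first position onward. Suppose that the remaining set $S$ has $m$ elements, relabeled $1,\dots,m$, and that $j$ comes next. The conditional mean of $F$ changes by

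$$\Delta(j)=\sum_{i<j}\varepsilon_{ij}(1-\mu_{j-i})-\sum_{k>j}\varepsilon_{jk}\mu_{k-j}+\sum_{i<j<k}\varepsilon_{ik}(\mu_{k-i-1}-\mu_{k-i}).$$

Telescoping the last sum gives
$$|\Delta(j)|\le j-1+\sum_{k=j+1}^m\mu_{k-j}\le\min(m,\ j+1/\lambda).$$
With (M1), this proves the variance bound.

If $m\theta\le\delta$, then (2) gives

$$\Delta(j)=\frac12\sum_{i\ne j}\operatorname{sgn}(\sigma^*(j)-\sigma^*(i))+O(\delta m).$$

As $j$ varies, the main term takes each of the values $-\frac{m-1}2,\dots,\frac{m-1}2$ once. Each $j$ has probability at least $e^{-\delta}/m$. For small $\delta$, it follows that $E\Delta^2\ge cm^2$ whenever $m\ge2$.

So, if $|S|=b\ge2$ and $b\theta\le\delta$, then $\operatorname{Var}F_S\ge cb^3$. By Burkholder's inequality, the fourth central moment of $F_S$ is at most $Cb^6$. After decreasing $\delta$ if necessary, for $t^2b^3\le\delta^3$ we obtain

$$|Ee^{itF_S}|^2\le1-t^2\operatorname{Var}F_S+Ct^4b^6\le1-ct^2b^3 .$$

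Let $b=\lfloor\delta\min(1/\theta,|t|^{-2/3})\rfloor\le n$. If $b\ge2$, apply (M3) with $\lfloor n/b\rfloor$ intervals of length $b$ and a remainder. Conditionally, $F$ is a constant plus a sum of independent variables $F_S$. Hence $|\chi(t)|\le e^{-cnb^2t^2}$, which is the stated bound.

If $b<2$, then $\min(t^2/\lambda^2,|t|^{2/3})\le Ct^2$. Use intervals of length 2 instead. Each contributes a factor $|1+qe^{it}|/(1+q)\le e^{-cqt^2}$.

Finally, $P(F=a)\le\frac1{2\pi}\int_{-\pi}^\pi|\chi|$. For $q\ge1/2$, this is at most $C(\lambda n^{-1/2}+n^{-3/2})\le C\lambda n^{-1/2}$. For $q<1/2$, it is at most $C/\sqrt{nq}$. □

## Appendix B

### B.1 Joint cumulants of inversions

Let $H$ be a list of $r$ edges on the vertices $1,\dots,m$, with repetitions allowed and no isolated vertex. For $g\in\mathbb N_0^{m-1}$, place the vertices at the elements $x_1=1$ and $x_{l+1}=x_l+g_l+1$. Let $a_H(g)$ be the joint cumulant of the $r$ corresponding indicators $I_{ij}$. By (M2), it is unchanged by translation and does not depend on $n$.

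Put $\omega=1-\lambda/2$, so that $\omega\ge\max(q,1/2)$. Let $\nabla_l$ be the forward difference in $g_l$. We say that a function $f(g)$ has *order $k$ and decays in $J$* if, for every multi-index $\alpha$,

$$|\nabla^\alpha f(g)|\le C_\alpha\,\lambda^{k+|\alpha|}\,\omega^{\sum_{l\in J}g_l}$$

uniformly in $q$. In a product, the orders add and the sets $J$ are united. This follows from the Leibniz rule

$$\nabla^\alpha(f_1f_2)(g)=\sum_{\nu\le\alpha}\binom\alpha\nu\nabla^\nu f_1(g)\,\nabla^{\alpha-\nu}f_2(g+\nu).\tag{B.1}$$

**Proposition 1** *The function $a_H$ has order $m-r-1$ and decays in all coordinates.*

**Proof** We use induction on $r$.

*Step 1: a recursion.* Let $P(V=j)=\lambda q^{j-1}$ for $j\ge1$. If $V\le x_m$, put $V$ first and give the other elements a Mallows ordering. Otherwise, draw a fresh Mallows ordering of $\{1,\dots,x_m\}$. By (M1), the result is a Mallows ordering. Set

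$$\pi_l=P(V=x_l)=\lambda q^{x_l-1},\qquad\rho_l=P(x_l<V<x_{l+1})=q^{x_l}(1-q^{g_l}).$$

These have orders 1 and 0 respectively, and both decay in $\{1,\dots,l-1\}$. Products $\rho_l(g)f(g-e_l)$ are taken to be zero when $g_l=0$. They obey the same product rule, because the terms of (B.1) with $g_l=\nu_l=0$ vanish and $\omega\ge1/2$.

For a sublist $B$ of $H$ with $r_B$ edges and $m_B$ vertices, regard $a_B$ as a function of $g$. Let $Y_B$ be the conditional cumulant of $B$ given $V$, minus $a_B$. The law of total cumulance [3] expresses $a_H$ as the sum, over the partitions of $H$, of the joint cumulant of the conditional cumulants of the parts. Separating the partition with one part gives

$$\Big(\sum_l\pi_l\Big)a_H(g)+\sum_l\rho_l\,\nabla_la_H(g-e_l)=s_H(g).\tag{B.2}$$

For $r=1$, $s_H=\pi_2$. For $r\ge2$, $s_H$ is the sum of the joint cumulants $\kappa(Y_B:B\in\mathcal P)$ over the partitions $\mathcal P$ of $H$ with at least two parts.

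*Step 2: $s_H$ has order $m-r$ and decays in all coordinates.* This is clear for $r=1$. For $r\ge2$, let $B$ be a proper sublist. We have $Y_B=0$ when $V$ lies outside the span of $B$. Otherwise, the induction hypothesis gives three cases.

- If $x_l<V<x_{l+1}$, then $Y_B=-\nabla_la_B(g-e_l)$, and $\nabla_la_B$ has order $m_B-r_B$.
- If $V=x_l$ and $l$ is not a vertex of $B$, then one gap of $B$ shrinks by one. Again $Y_B$ is a first difference, of order $m_B-r_B$.
- If $V=x_l$ and $l$ is a vertex of $B$, then one indicator becomes constant. So $Y_B=-a_B$, except that $Y_B=1-a_B$ when $B$ is a single edge whose larger vertex is $l$. The order is $m_B-r_B-1$.

In each case $Y_B$ decays in the coordinates between $l$ and the last vertex of $B$. The probability $\rho_l$ or $\pi_l$ supplies the decay in the coordinates before $l$.

Consider a moment $E\prod Y_B$ over disjoint sublists that together have $r'$ edges and $m'$ distinct vertices. The event $x_l<V<x_{l+1}$ contributes order $\sum(m_B-r_B)\ge m'-r'$. If $l$ is a vertex of exactly $k$ of the sublists, the event $V=x_l$ contributes order $1-k+\sum(m_B-r_B)$. This is also at least $m'-r'$, since $\sum m_B\ge m'+k-1$.

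Now $s_H$ is a linear combination of products of such moments, and each product covers every edge once. So each product has order $m-r$. A factor containing vertex $m$ decays in all coordinates.

*Step 3: solving the recursion.* Write $|g|=\sum g_l$. Suppose that

$$k(g)u(g)+\sum_l\rho_l\,(u(g)-u(g-e_l))=s(g),\qquad k\ge\lambda,\quad|s|\le\Lambda\omega^{|g|}.\tag{B.3}$$

Then $|u|\le(2\Lambda/\lambda)\omega^{|g|}$. Indeed, $\rho=\sum\rho_l\le q\le\omega$ implies $\rho/\omega\le\rho+\lambda/2$. By induction on $|g|$,

$$(k+\rho)|u(g)|\le\frac{2\Lambda}\lambda\,\omega^{|g|}\Big(\frac\lambda2+\frac\rho\omega\Big)\le\frac{2\Lambda}\lambda\,\omega^{|g|}(k+\rho).$$

We bound $u=\nabla^\alpha a_H$ by induction on $|\alpha|$ and, for fixed $|\alpha|$, by downward induction on $\sum l\alpha_l$. Apply $\nabla^\alpha$ to (B.2), using (B.1) with $f_1=\pi_l$ or $f_1=\rho_l$.

- The terms with $\nu=0$ give the left-hand side of (B.3), with $k=\sum\pi_l\ge\lambda$.
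- The term of $\rho_l$ with $\nu=e_l$ is $\alpha_l\lambda q^{x_l+g_l}u(g)$. Its coefficient is non-negative and is added to $k$.
- The term of $\rho_l$ with $\nu=e_j$ vanishes if $j>l$. If $j<l$, it involves $\nabla^{\alpha-e_j+e_l}a_H$, which has already been bounded.
- All other terms involve differences of $a_H$ of total degree less than $|\alpha|$.

The terms of the last two kinds, and $\nabla^\alpha s_H$, are $O(\lambda^{m-r+|\alpha|}\omega^{|g|})$. Hence $|u|\le C\lambda^{m-r-1+|\alpha|}\omega^{|g|}$. □

### B.2 Proving Inequalities (5) and (6)

Expand a joint cumulant of $r$ weighted inversion counts by multilinearity. There are finitely many lists $H$, each pair $(H,g)$ has at most $n$ translates, and $\sum_g\omega^{|g|}=(2/\lambda)^{m-1}$. By Proposition 1, the cumulant is $O(n\lambda^{-r})$. Each $\theta$-derivative appends one argument $-T$. This proves (5), and also shows that $|\kappa_r(S)|\le Cn\lambda^{-r}$ for every $S$.

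Next, for $j\in S$,

$$|\kappa_r(S\setminus j)-\kappa_r(S)|\le C\lambda^{-r}.\tag{B.4}$$

To see this, fix $(H,g)$, with gaps measured in $S$. At most $m$ translates use $j$, and each contributes $O(\lambda^{m-r-1}\omega^{|g|})$. At most $|g|$ translates have $j$ in a gap, and each changes by $O(\lambda^{m-r}\omega^{|g|})$. The others are unchanged. Summing over $g$ gives (B.4).

Let $\Pi_S(z)=\sum_{r=1}^R\kappa_r(S)z^r/r!$. For $|t|\le\lambda n^{-1/4}$ we have $|e^{\Pi_S(it)}|\le C$, because $\kappa_2(S)\ge0$ and the even terms with $r\ge4$ are bounded. Let $j$ be the random first element of $S$, and put

$$\varphi(z)=E\exp\big(zw_S(j)+\Pi_{S\setminus j}(z)-\Pi_S(z)\big).$$

If the full cumulant generating functions replaced their truncations, (A.1) would make this expression identically 1. So $\varphi(0)=1$, and the first $R$ derivatives of $\varphi$ vanish at 0.

The quantity $|w_S(j)|$ is bounded by the rank of $j$, whose $k$-th moment is $O(\lambda^{-k})$. With (B.4), this gives $|\varphi^{(R+1)}(it)|\le C\lambda^{-R-1}$ for real $|t|\le\lambda$. By Taylor's theorem, for $|t|\le\lambda n^{-1/4}$,

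$$\Big|E\big[e^{itw_S(j)}e^{\Pi_{S\setminus j}(it)}\big]-e^{\Pi_S(it)}\Big|\le C(|t|/\lambda)^{R+1}.$$

The characteristic functions of the variables $F_S$ satisfy the same recursion with no error. The errors therefore add up under induction on $|S|$, which proves (6). □

## Appendix C

To evaluate $c_*$, put $y=x/2$ and $u=\sinh^{-2}y$, so that $v=y^2u$. The ratio of integrals in $c_*$ is unchanged by this rescaling. Let $J(m,p)=\int_0^\infty y^mu^p\,dy$, continued meromorphically in $m$.

Expanding $u$ in exponentials gives $J(m,1)=2^{1-m}\Gamma(m+1)\zeta(m)$. From $u'^2=4u^2+4u^3$ and $u''=4u+6u^2$ we obtain

$$2p(2p+1)J(m,p+1)=m(m-1)J(m-2,p)-4p^2J(m,p).$$

In the two integrals below, insert a factor $y^z$, integrate by parts for large $\operatorname{Re}z$, and continue to $z=0$. This gives

$$I_1=\int_0^\infty v_y^2\,dy=-2J(2,2)+4J(4,2)+4J(4,3)=-\frac2{15}+\frac{2\pi^2}9-\frac{4\pi^4}{225},$$

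$$\begin{aligned}I_2=\int_0^\infty y^2v_{yy}^2\,dy&=-20J(2,2)+8J(4,3)+16J(6,2)+48J(6,3)+36J(6,4)\\&=-\frac8{105}-\frac{4\pi^2}9+\frac{92\pi^4}{225}-\frac{16\pi^6}{441}.\end{aligned}$$

Thus $c_*=\frac1{2\pi}\sqrt{I_2/I_1-1/4}=0.17667\ldots$

## References

1. Ancona M, Letendre T (2021) Zeros of smooth stationary Gaussian processes. Electron J Probab 26. Numbering as in arXiv:2007.03240
2. Bhatnagar N, Peled R (2015) Lengths of monotone subsequences in a Mallows permutation. Probab Theory Relat Fields 161:719–780
3. Brillinger DR (1969) The calculation of cumulants via conditioning. Ann Inst Stat Math 21:215–218
4. Bufetov A, Chen K (2024) Local central limit theorem for Mallows measure. arXiv:2409.10415
5. Ceberio J, Mendiburu A, Lozano JA (2011) Introducing the Mallows model on estimation of distribution algorithms. In: International Conference on Neural Information Processing, Springer, pp 461–470
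6. Dembo A, Poonen B, Shao QM, Zeitouni O (2002) Random polynomials having few or no real zeros. J Am Math Soc 15:857–892
7. Do Y, Nguyen H, Vu V (2015) Real roots of random polynomials: expectation and repulsion. Proc Lond Math Soc 111:1231–1260
8. Dubach V (2024) Classical patterns in Mallows permutations. arXiv:2410.17228
9. Duong MH, Han TA (2016) On the expected number of equilibria in a multi-player multi-strategy evolutionary game. Dyn Games Appl 6:324–346
10. Féray V (2018) Weighted dependency graphs. Electron J Probab 23
11. González C, Lozano JA, Larrañaga P (2000) Analyzing the population based incremental learning algorithm by means of discrete dynamical systems. Complex Systems 12:465–479
12. Kac M (1943) On the average number of real roots of a random algebraic equation. Bull Am Math Soc 49:314–320
13. Mallows CL (1957) Non-null ranking models. Biometrika 44:114–130
14. Maslova NB (1974) On the distribution of the number of real roots of random polynomials. Theory Probab Appl 19:461–473
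15. Pollard D (2002) A User's Guide to Measure Theoretic Probability. Cambridge University Press, Cambridge
16. Unanue I, Merino M, Lozano JA (2022) A mathematical analysis of EDAs with distance-based exponential models. Memetic Comput 14:305–334
17. Zhang Q (2004) On stability of fixed points of limit models of univariate marginal distribution algorithm and factorized distribution algorithm. IEEE Trans Evol Comput 8(1):80–93
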